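# Matching the Best of $n$ Alternatives with $O(\sqrt n)$ Comparisons under Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding a judge's favorite among $n$ candidate motions can take order $n$ pairwise comparisons if only the candidates may be shown. We prove that far fewer are needed when new motions may be synthesized. Suppose that the judge answers adaptively chosen comparisons without error, and prefers whichever point of a Hilbert space is closer to an unknown ideal. For any $n$ candidates, a randomized algorithm then uses $O(\sqrt n)$ comparisons to find, with probability at least $2/3$, an affine combination that is at least as good as every candidate. This order is optimal. For candidates spanning at most $d\le n$ dimensions, the worst-case complexity is $\Theta(\sqrt{d\Lambda}+\Lambda)$, where $\Lambda=\log(en/d)$. For smooth, strongly convex costs with condition number at most $\kappa$, the dimension-free complexity is $\Theta(\sqrt{\kappa n})$ whenever $\kappa\le n/\log^2 n$. In the worst case, deterministic algorithms need $\Omega(n)$ comparisons, and algorithms whose answer must lie in the convex hull of the candidates need $\Omega(n/\log n)$.

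**Keywords:** Preference Learning, Query Complexity, Optimization

## 1 Introduction to Choosing Among Candidate Motions

An animator who wants a marionette to imitate a dancer rarely starts from nothing. A library of recorded gestures, a motion planner, or a generative model will supply many drafts. The scarce resource is the attention of the person who must say which draft looks right. The obvious way to use that person is a knockout tournament, which finds the best of $n$ drafts in $n-1$ comparisons.

Motions, however, can be combined. Kingston, von Hinezmeyer and Egerstedt [13] model a judge as preferring the point of an inner product space that lies closer to an unknown ideal. They estimate the best motion by a linear combination of the motions that were shown, so their answer is something that no judge has seen. Their work leaves open what this freedom is worth. Can a synthesized motion be guaranteed to be as good as the best draft? And can it be had for fewer comparisons than it takes to find that draft?

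At first sight it cannot. The drafts may point in $n$ unrelated directions, and the judge's opinion of one need say nothing about the others. Nevertheless, we show that order $\sqrt n$ error-free, adaptively chosen comparisons suffice for a randomized algorithm, and that this many are sometimes necessary. Nothing is assumed about the arrangement of the drafts, their distribution, or the dimension of the space.

The square root comes from a balance between two effects. With $m$ comparisons one can come within a factor of roughly $1+1/m$ of the cost of the best draft, ignoring logarithms. With $m$ more, one can find a direction of descent that is mostly noise, but that still removes a fraction of about $m/n$ of the reducible cost. At $m\approx\sqrt n$ the second effect pays for the error of the first.

## 2 Preference Learning

Earlier work on finding a preferred point can be sorted by what may be shown to the judge and what may be returned. Following [13], we call the given points *instances* and arbitrary points of the space *alternatives*.

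In *localization*, the object sought is the ideal point itself. The Chebyshev estimator and projection observer of [13] are of this type, as are the estimators of [17], which come with error bounds in finite dimension.

In *selection* and *ranking*, only instances are compared or returned. Geometry helps when the dimension $d$ is small. About $d\log n$ comparisons identify a typical ranking [11], and the minimizer of a linear cost can be found with $O(k\log k\log n)$ comparisons, where $k$ is the conic dimension of the instances [6]. Affinely independent instances, however, can be ranked in any order, and then comparisons among them cannot improve on the order $n$ of a tournament.

In *comparison-based optimization*, arbitrary alternatives are compared and the benchmark is the global optimum [9, 12, 18, 19, 20]. Without further structure, the number of comparisons is at least linear in the dimension [3]. On the span of $n$ instances this again means order $n$.

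Finally, in statistical *aggregation*, a mixture of predictors competes with the best single predictor. Curvature of the loss gives mixtures a faster rate than selection [2, 7], but a positive excess loss remains.

We take the benchmark from selection and the freedom to synthesize from optimization, and we allow no excess loss at all. To our knowledge, this gives the first such guarantee with a number of comparisons that is sublinear in both $n$ and $d$.

Several of our tools have antecedents. Querying a weighted median and updating the weights multiplicatively goes back to probabilistic bisection [5] and search on graphs [8]. Comparisons along random directions are used as gradient estimates in [19]. Removing a logarithm by working in stages is familiar from compressive binary search [16]. Our lower bounds draw on adaptive sensing [1] and on the soft-covering idea of [10].

The rest of the paper proceeds as follows. After formulating the problem, we show when a noisy direction of descent is enough to overtake the best instance. We then construct an observer that either reaches such a situation or discards most of the instances, and combine the two into an algorithm. Lower bounds follow, and then two applications, to arbitrary motion generators and to infinite families of motions.

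## 3 Problem Formulation

Let $X$ be a real Hilbert space. The judge has a differentiable cost $f:X\to\mathbb R$, and lower costs are preferred. For $\kappa\ge1$, we write $f\in\mathcal F_\kappa$ if there are constants $0<\alpha\le\beta\le\kappa\alpha$ such that, for all $x,y$,

$$\frac\alpha2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac\beta2\|y-x\|^2. \tag{1}$$

Up to scaling and an additive constant, $\mathcal F_1$ consists of the *metric costs* $\|x-\bar x\|^2$ of [13]. A *comparison* of $x,y\in X$ reveals the sign of $f(x)-f(y)$, so our results also cover strictly increasing transformations of these costs.

An algorithm is given distinct instances $x_1,\dots,x_n$ and the number $\kappa$. It does not know $f$, $\alpha$ or $\beta$, and it chooses its comparisons adaptively. Fix a best instance $x^*$, and call an alternative $y$ *matching* if

$$f(y)\le f(x^*)=\min_i f(x_i).$$

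*Example 1 (LQ Tracking).* Let $X$ be the space of input-output trajectories of a linear system started at rest, with the inner product given by a designer's LQ weights $Q,R\succ0$. Suppose that the judge measures the distance to an unknown reference using unknown weights $Q',R'$, with $Q\preceq Q'\preceq\kappa Q$ and $R\preceq R'\preceq\kappa R$. The judge's cost then lies in $\mathcal F_\kappa$. Thus $\kappa$ measures how far wrong the designer's metric may be. Affine combinations of trajectories are again trajectories, so they can be shown to the judge.

For $n\ge2$ and $1\le d\le n$, consider sets of at most $n$ instances whose affine span has dimension at most $d$. Let $N_\kappa(n,d)$ be the least $N$ such that every such set admits a randomized algorithm which makes at most $N$ comparisons and, for every $f\in\mathcal F_\kappa$, returns a matching alternative with probability at least $2/3$. The choice $d=n$ places no restriction on dimension. We will prove that

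$$c\min\Big\{\sqrt{\kappa n},\frac n{\log n}\Big\}\le N_\kappa(n,n)\le C\min\{\sqrt{\kappa n},\,n\}, \tag{2}$$

and that, for metric costs,

$$c\big(\sqrt{d\Lambda}+\Lambda\big)\le N_1(n,d)\le C\big(\sqrt{d\Lambda}+\Lambda\big),\qquad \Lambda\triangleq\log\frac{en}d. \tag{3}$$

Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural unless marked otherwise.

## 4 Overtaking the Best Instance

We work with a *pool* $S$ of at least two instances, and assume for the analysis that $x^*\in S$. Let $V$ be the span of the differences of members of $S$. For $z\in\operatorname{aff}S$, let $g$ be the projection of $\nabla f(z)$ onto $V$.

Suppose that $z$ is not matching, and put $r=\|x^*-z\|>0$. By (1),

$$\langle g,x^*-z\rangle<-\alpha r^2/2,\qquad\text{so}\qquad\|g\|>\alpha r/2. \tag{4}$$

Define the direction of steepest descent and its *alignment* with $x^*$ by

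$$\nu\triangleq-\frac g{\|g\|},\qquad a(z)\triangleq\Big\langle\nu,\frac{x^*-z}r\Big\rangle\in(0,1].$$

Then (1) gives

$$f(x^*)\ge f(z)-a(z)\|g\|r+\alpha r^2/2. \tag{5}$$

When the alignment is small, even a poor estimate of $\nu$ is a better direction than the one leading to $x^*$.

**Lemma 1.** *Let $z\in\operatorname{aff}S$ be non-matching, and let $v\in V$ be a unit vector with $\langle\nu,v\rangle\ge\sqrt\kappa\,a(z)$. Then $z+rv/\sqrt\kappa$ is matching.*

*Proof.* By (1), the cost of this point is at most

$$f(z)-\frac{\|g\|r}{\sqrt\kappa}\langle\nu,v\rangle+\frac{\beta r^2}{2\kappa}\le f(z)-a(z)\|g\|r+\frac{\alpha r^2}2,$$

which is at most $f(x^*)$ by (5). ∎

### 4.1 Probes

To *probe* at $z$, draw a standard Gaussian vector $\xi$ in $V$ and compare $z+p$ with $z-p$, where $p=h\xi/\|\xi\|^2$. Record $s=+1$ if $z+p$ is strictly preferred, and $s=-1$ otherwise. Here $h=\rho\,r_{\min}/\kappa$, where $r_{\min}$ is the least nonzero distance from $z$ to a member of $S$, and $\rho>0$ is a tolerance.

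**Lemma 2.** *If $z\in\operatorname{aff}S$ is non-matching, then $s=\operatorname{sign}\langle\nu,\xi\rangle$ with probability at least $1-\rho$.*

*Proof.* By (1), $f(z-p)-f(z+p)$ differs from $2\|g\|\langle\nu,p\rangle$ by at most $\beta\|p\|^2/2$. The sign is therefore correct whenever $|\langle\nu,\xi\rangle|>\beta h/(4\|g\|)$. By (4), this threshold is at most $\kappa h/(2r)\le\rho/2$. Finally, $\langle\nu,\xi\rangle$ is standard normal. ∎

Each of our algorithms makes at most some predetermined number $N$ of probes, and we take $\rho=1/(100N)$. Except with probability $1/100$, its run then coincides with a run with *exact probes*. By this we mean that $s=\operatorname{sign}\langle\nu,\xi\rangle$ whenever $x^*$ is in the pool and $z$ is non-matching. We analyze exact probes and add $1/100$ to the failure probability at the end. For metric costs the sign is correct for every $h>0$, so the two motions shown need not be close.

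### 4.2 Extrapolation

Let $\dim V\le d$, let $\theta>0$ satisfy $\theta^2\le1/(8\kappa)$, and put $m=\max\{20,\lceil128\kappa\theta^2d\rceil\}$. To *extrapolate from $z$*, make $m$ probes at $z$ and let $v$ be the unit vector along $\sum_k s_k\xi_k$. Return the best of the points

$$z+\|x-z\|\,v/\sqrt\kappa,\qquad x\in S. \tag{6}$$

These points lie on a line, along which $f$ is strictly convex. Bisection, comparing the two middle points each time, finds the best with at most $\lceil\log_2|S|\rceil$ comparisons. No knowledge of the scale of $f$ is needed.

**Lemma 3.** *If $z\in\operatorname{aff}S$ is non-matching and $a(z)\le2\theta$, then extrapolation with exact probes returns a matching point with probability at least $1/2$.*

*Proof.* Write $\sum_ks_k\xi_k=Y\nu+\zeta$ with $\zeta\perp\nu$. Then $Y=\sum_k|\langle\nu,\xi_k\rangle|$ has mean $m\sqrt{2/\pi}$ and variance $m(1-2/\pi)$. Since $m\ge20$, Chebyshev's inequality gives $\Pr(Y<m/2)\le1/4$.

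The signs are independent of the components of the $\xi_k$ orthogonal to $\nu$. Hence $\mathbb E\|\zeta\|^2\le md$, and $\Pr(\|\zeta\|^2>4md)\le1/4$. Outside these two events, $\langle\nu,v\rangle$ is positive and

$$\langle\nu,v\rangle^2\ge\frac m{m+16d}\ge\frac{8\kappa\theta^2}{8\kappa\theta^2+1}\ge4\kappa\theta^2.$$

By Lemma 1, the point of (6) with $x=x^*$ is matching. ∎

## 5 An Observer for the Best Instance

It remains to find a point of small alignment. The observer below keeps a weight on each instance and always probes at the weighted geometric median. If the alignment stays large, the weight of $x^*$ grows quickly, while the total weight does not.

Fix $\theta\in(0,1]$ and $L\ge1$. Put $\eta=\theta/4$ and $T=\lceil64L/\theta^2\rceil$, and start from $w_0(x)=1$ for $x\in S$. In round $t=1,\dots,T$, compute the *center*

$$z_t\in\operatorname*{argmin}_{z\in\operatorname{aff}S}\ \sum_{x\in S}w_{t-1}(x)\|x-z\|, \tag{7}$$

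breaking ties by a fixed rule. The optimality condition for (7) supplies vectors $u_t(x)\in V$ of norm at most one, equal to $(x-z_t)/\|x-z_t\|$ when $x\ne z_t$, such that

$$\sum_{x\in S}w_{t-1}(x)\,u_t(x)=0. \tag{8}$$

Probe once at $z_t$, obtaining $\xi_t$ and $s_t$, and update

$$w_t(x)=w_{t-1}(x)\exp\big(\eta s_t\langle u_t(x),\xi_t\rangle-\eta^2\big). \tag{9}$$

With $W_t=\sum_xw_t(x)$, the *survivors* are

$$S'\triangleq\{x\in S:\ w_T(x)>e^{4L}W_T/|S|\}.$$

Necessarily $|S'|\le e^{-4L}|S|$.

**Theorem 1.** *Let $f\in\mathcal F_\kappa$ and $x^*\in S$, and suppose that probes are exact. With probability at least $1-2e^{-L}$, one of the following holds:*

1. *some center is matching;*
2. *no center is matching, and $\frac1T\sum_ta(z_t)\le\theta$;*
3. *$x^*\in S'$.*

*Proof.* **1.** *The total weight is a supermartingale.* For real $y$ we have $e^y\le y+2\cosh y-1$. Apply this with $y=\eta s_t\langle u_t(x),\xi_t\rangle$ and sum against the weights. The linear terms cancel by (8), and the hyperbolic cosines do not depend on $s_t$. Conditionally on the past,

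$$\mathbb E\,W_t\le e^{-\eta^2}\big(2e^{\eta^2/2}-1\big)W_{t-1}\le W_{t-1}.$$

By Markov's inequality, $W_T\le e^L|S|$ except with probability $e^{-L}$.

**2.** *The weight of $x^*$ tracks the alignment.* Let $D_t=0$ if $z_t$ is matching, and otherwise let

$$D_t=s_t\langle u_t(x^*),\xi_t\rangle-\sqrt{2/\pi}\,a(z_t).$$

In the latter case $u_t(x^*)$ is a unit vector whose component along $\nu$ is $a=a(z_t)$. Conditionally on the past, $s_t\langle u_t(x^*),\xi_t\rangle$ is then distributed as $a|\gamma|+\sqrt{1-a^2}\,\gamma'$, for independent standard normals $\gamma,\gamma'$.

This is a 1-Lipschitz function of $(\gamma,\gamma')$ with mean $\sqrt{2/\pi}\,a$. Gaussian concentration [4] gives the conditional bound $\mathbb Ee^{\lambda D_t}\le e^{\lambda^2/2}$ for all real $\lambda$. Hence $\sum_tD_t\ge-\sqrt{2TL}$ except with probability $e^{-L}$.

**3.** *If the first two alternatives fail, then $x^*$ survives.* Assume the events of steps 1 and 2. Since $L\le\theta^2T/64$,

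$$\log w_T(x^*)\ge\eta\big(\sqrt{2/\pi}\,\theta T-\sqrt{2TL}\big)-\eta^2T\ge\theta^2T\Big(\frac{\sqrt{2/\pi}}4-\frac{\sqrt2}{32}-\frac1{16}\Big)>5L.$$

Thus $w_T(x^*)>e^{5L}\ge e^{4L}W_T/|S|$. ∎

The observer and the extrapolation step now combine into an algorithm. Working in stages lets the dimension shrink along with the pool, which saves a factor $\sqrt{\log n}$ when $d$ is comparable to $n$.

**Theorem 2.** *Let $1\le d\le n$, and let at most $n$ instances have an affine span of dimension at most $d$. There is a randomized algorithm that makes at most*

$$C\big(\sqrt{\kappa d\Lambda}+\kappa\Lambda\big),\qquad\Lambda=\log(en/d),$$

*comparisons and, for every $f\in\mathcal F_\kappa$, returns a matching alternative with probability at least $5/6$. Every point that it shows or returns is an affine combination of the instances.*

*Proof.* We may assume that there are at least two instances.

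**1.** *One stage.* Given a pool $S$, a bound $d'$ on its dimension, and parameters $L$ and $J$, put

$$\theta^2=\min\Big\{\frac1{8\kappa},\sqrt{\frac L{J\kappa d'}}\Big\}.$$

Run the observer. Choose $J$ of its rounds independently and uniformly, and extrapolate from each of their centers, using the dimension bound $d'$. The $T$ centers and the $J$ extrapolated points become *nominees*, and $S'$ becomes the next pool. The number of comparisons is at most

$$T+J\big(m+\lceil\log_2|S|\rceil\big)\le C\big(\sqrt{\kappa d'LJ}+\kappa L+J\log|S|\big). \tag{10}$$

Suppose that $x^*\in S$, and say that the stage *fails* if no nominee is matching and $x^*\notin S'$. In the second alternative of Theorem 1 all alignments are positive, so at least half of them are at most $2\theta$. By Lemma 3, each of the $J$ independent attempts then succeeds with probability at least $1/4$. The stage therefore fails with probability at most

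$$2e^{-L}+(3/4)^J. \tag{11}$$

**2.** *The schedule.* Stage $0$ uses all the instances, with $d'=d$, $L=\Lambda+3$ and $J=16$. It leaves at most $ne^{-4L}\le d$ survivors.

For $j=1,2,\dots$, let $n_j$ be the size of the current pool. If $n_j>\kappa$, run a stage with $d'=n_j$, $L=j+3$ and $J=4L$. Otherwise stop, and return the winner of a knockout tournament among all nominees and the remaining pool. Note that $n_j\le de^{-16(j-1)}$.

**3.** *Correctness.* If no stage fails while $x^*$ is in its pool, the tournament contains a matching point. By (11) and Lemma 2, the failure probability is at most

$$2e^{-4}+(3/4)^{16}+\sum_{j\ge1}3e^{-(j+3)}+\frac1{100}<\frac16.$$

**4.** *Cost.* Since $\log n\le\Lambda+\sqrt d$, stage $0$ costs $O(\sqrt{\kappa d\Lambda}+\kappa\Lambda)$. Since $\kappa<n_j$, stage $j\ge1$ costs $O((j+3)\sqrt{\kappa n_j})$, and these costs sum to $O(\sqrt{\kappa d})$. The tournament has no more entrants than $\kappa$ plus the number of comparisons already made. ∎

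Taking $\kappa=1$ gives the upper bound in (3). Taking $d=n$ gives the upper bound in (2) for $\kappa\le n$, and a plain tournament gives it for $\kappa>n$.

*Remark 1.* As in the instance vector expansion of [13], the algorithm needs only the Gramian of the instances, so $X$ may be infinite-dimensional. Each center solves a second-order cone program. We count comparisons only, and assume that these programs are solved exactly.

*Remark 2.* The winner among $k$ independent runs is matching with probability at least $1-6^{-k}$.

## 6 Lower Bounds

Each lower bound for randomized algorithms uses a random cost. By averaging over the algorithm's coins, it is then enough to bound the success probability of deterministic algorithms.

We begin with a counting bound. If the ideal point of a metric cost is one of $n$ instances, the only matching alternative is that instance. With $N$ comparisons there are at most $3^N$ possible outputs, so

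$$N\ge\log_3(2n/3). \tag{12}$$

In particular, we may always assume that $N\ge1$.

We will also use a standard fact about a standard Gaussian vector $G$. Suppose that $N$ linear functionals of $G$ are observed, each chosen from the earlier observations, and let $P$ project onto the span of their coefficient vectors. Orthonormalizing these vectors in order shows, by induction, that $G$ is conditionally Gaussian with mean $PG$ and covariance $\mathrm{Id}-P$, and that $\mathbb E\|PG\|^2\le N$. If a unit vector $v$ is computed from the observations, then $\mathbb E\langle G,v\rangle^2\le N+1\le 2N$. Hence any vector $y$ computed from the observations satisfies

$$\Pr\big(\langle G,y\rangle^2>40N\|y\|^2\big)\le1/20. \tag{13}$$

### 6.1 High-Dimensional Case

The following lemma says that a few linear observations cannot locate one unusual block of coordinates.

**Lemma 4.** *Let $E\subset\mathbb R^2$ be a Borel set of positive area, contained in the disc of radius $t\ge1$ about the origin. Let $I$ be uniform on $\{1,\dots,n\}$. Let $G=(G_1,\dots,G_n)$ consist of independent standard Gaussian vectors in $\mathbb R^2$, except that $G_I$ is conditioned to lie in $E$. Suppose that a procedure observes $N\ge1$ adaptively chosen linear functionals of $G$, with $Nt^2\le10^{-6}n$, and then lists at most $1024$ indices. The list contains $I$ with probability at most $1/20$.*

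*Proof.* Let $\Pr_0$ be the law without the conditioning, under which $I$ is independent of $G$. For any event $\mathcal B$ determined by $I$ and the observations,

$$\Pr(\mathcal B)=\mathbb E_0\left[\mathbf 1_{\mathcal B}\,\frac{\Pr_0(G_I\in E\mid I,\text{observations})}{\Pr_0(G_I\in E)}\right]. \tag{14}$$

Under $\Pr_0$, the conditional law of $G_I$ has mean $\mu=(PG)_I$ and covariance $\mathrm{Id}-M$, where $M$ is the $I$-th diagonal block of $P$. With $q=\operatorname{tr}M$, both $\mathbb E_0q$ and $\mathbb E_0\|\mu\|^2$ are at most $N/n$.

Let $\mathcal B$ be the event that $q\le0.01/t^2$, that $\|\mu\|\le0.01/t$, and that $I$ is not listed. The hypothesis forces $n\ge10^6$, so

$$\Pr{}_0(\mathcal B)\ge1-10^{-4}-10^{-2}-1024/n\ge0.988.$$

On $\mathcal B$ we have $\det(\mathrm{Id}-M)\le1$ and $(\mathrm{Id}-M)^{-1}\preceq(1+2q)\mathrm{Id}$. At every $b\in E$, the logarithm of the ratio of the conditional density to the standard density is therefore at least

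$$\tfrac12\big(\|b\|^2-(1+2q)\|b-\mu\|^2\big)\ge-0.021.$$

By (14), $\Pr(\mathcal B)\ge0.988\,e^{-0.021}>0.95$. ∎

We now hide one instance whose direction has a steep slope and a low curvature, among directions with random slopes and curvatures.

**Theorem 3.** *Let $n\ge2$, and take the standard basis $e_1,\dots,e_n$ of $\mathbb R^n$ as the instances. An algorithm that returns a matching alternative with probability at least $2/3$ for every $f\in\mathcal F_\kappa$ must be allowed at least $c\min\{\sqrt{\kappa n},\,n/\log n\}$ comparisons. This remains true for quadratic costs, and if each comparison reveals the exact difference of the two costs, provided $n$ is larger than an absolute constant.*

*Proof.* Suppose that $1\le N\le c\min\{\sqrt{\kappa n},n/\log n\}$ comparisons suffice, where $c$ is small.

**1.** *The random cost.* Put $\tau=4\sqrt{\log n}$ and $\sigma^2=\kappa/(640N)$. Draw $G_i=(Z_i,Z_i')$ as in Lemma 4, with

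$$E=[2/\sigma,\,3/\sigma]\times[-\tau,\,-\tau+\tau/\kappa].$$

We may take $t^2=9/\sigma^2+\tau^2=5760N/\kappa+16\log n$, so $Nt^2\le10^{-6}n$ when $c$ is small enough. Define

$$f(x)=\sum_{i=1}^n\Big(\frac{h_i}2\,x(i)^2-\sigma Z_i\,x(i)\Big),\qquad h_i=\frac{\kappa+1}2+\frac{\kappa-1}{2\tau}Z_i',$$

where $x(i)$ is the $i$-th coordinate of $x$. Every difference of costs is a known affine function of $G$.

We have $1\le h_I\le\min\{\kappa,3/2\}$ and $2\le\sigma Z_I\le3$, so $f(e_I)\le-5/4$. With probability at least $1-2/n$, every $i\ne I$ has $|Z_i'|\le\tau/2$, and hence $(\kappa+3)/4\le h_i\le\kappa$. Call the cost *valid* in that case. Valid costs lie in $\mathcal F_\kappa$.

**2.** *Little can be gained from the other coordinates.* Let $y$ be the output, and let $y'=y-y(I)e_I$. Condition on $I$, $Z_I$ and $Z'$, and apply (13) to the remaining coordinates of $Z$. With probability at least $19/20$,

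$$\sigma|\langle Z,y'\rangle|\le\sqrt\kappa\,\|y'\|/4.$$

For a valid cost, the coordinates $i\ne I$ then contribute at least

$$\frac\kappa8\|y'\|^2-\frac{\sqrt\kappa}4\|y'\|\ge\frac1{16}\|y'\|^2-\frac14$$

to $f(y)$. Coordinate $I$ contributes at least $\max\{-9/2,\,-3|y(I)|\}$. Thus $f(y)\ge-1>f(e_I)$ if either $|y(I)|\le1/4$ or $\|y'\|\ge8$.

**3.** *A matching output reveals $I$.* List the indices $i$ with $|y(i)|>1/4$ and $\|y-y(i)e_i\|<8$. If $i$ is listed, every other listed index contributes more than $1/16$ to $\|y-y(i)e_i\|^2<64$. The list therefore has at most $1024$ members.

By step 2 and Lemma 4, the probability that the cost is valid and $y$ is matching is at most $1/10$. A correct algorithm would make it at least $\frac23(1-2/n)$, which is a contradiction since $n\ge10^6$. ∎

This completes the proof of (2). The algorithm of Theorem 2 is randomized, and it may step outside the convex hull of the instances. Neither feature can be given up.

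**Theorem 4.** *Take the instances $e_1,\dots,e_n$, with $n\ge2$, and consider metric costs.*

1. *An algorithm whose output lies in the convex hull of the instances, and is matching with probability at least $2/3$ for every metric cost, must be allowed at least $cn/\log n$ comparisons.*
2. *A deterministic algorithm whose output is always matching needs at least $(n-1)/8$ comparisons in the worst case.*

*Proof.* For a metric cost, each comparison is determined by one linear functional of $\bar x$.

For the first claim, let $\tau=4\sqrt{\log n}$. Draw $G_i=(Z_i,Z_i')$ as in Lemma 4 with $E=[\tau,\tau+1]\times[0,1]$, and let $f(x)=\|x-Z\|^2/2$. With probability at least $1-2/n$, we have $Z_i\le\tau/2$ for all $i\ne I$. In that case every $y$ in the convex hull with $y(I)\le1/2$ satisfies

$$f(y)-f(e_I)\ge(1-y(I))(Z_I-\tau/2)-\tfrac12\ge\frac\tau4-\frac12>0.$$

A matching output therefore identifies $I$ as its only coordinate above $1/2$. Lemma 4 applies with $t^2=O(\log n)$ and gives the claim.

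For the second claim, run the algorithm with $\bar x=0$. Let $y$ be its output, and let $P$ project onto the span of the coefficient vectors of its $N$ functionals. Each ideal point $\bar x=e_i-Pe_i$ produces the same answers, and hence the same output. Since $y$ is matching,

$$\|y-e_i\|\le\|y-\bar x\|+\|\bar x-e_i\|\le2\|Pe_i\|=2\sqrt{P_{ii}}.$$

Distinct instances are at distance $\sqrt2$, so at most one index has $P_{ii}<1/8$. Therefore $N\ge\operatorname{tr}P\ge(n-1)/8$. ∎

### 6.2 Low-Dimensional Case

When there are many more instances than dimensions, we take the instances at random and hide the ideal point near one of them. The instances are known to the algorithm, so we need an estimate that holds uniformly over everything it might ask.

**Theorem 5.** *For all $n\ge2$ and $1\le d\le n$, we have $N_1(n,d)\ge c(\sqrt{d\Lambda}+\Lambda)$.*

*Proof.* **1.** *Reductions.* If $\log n>d/40$, the claimed bound is $O(\log n)$, and it follows from (12) for collinear instances. So assume $\log n\le d/40$. Then $\Lambda\le2d$, and it is enough to prove the bound $c\sqrt{d\Lambda}$.

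If $\Lambda$ is below a large absolute constant $\Lambda_0$, this follows from Theorem 3 for $e_1,\dots,e_d$. So assume $\Lambda\ge\Lambda_0$, and suppose that $1\le N\le\sqrt{d\Lambda}/1500$ comparisons suffice. Put

$$\sigma^2=\frac d{1000N}\ge1,\qquad\ell=\frac N{\sigma^2}\le\frac\Lambda{2000},\qquad M=100e^{401\ell}.$$

**2.** *Choice of the instances.* Let $\mathcal Q$ be the class of functions $q(x)=b+\langle v,x\rangle-\langle x,Bx\rangle$ on $\mathbb R^d$ with

$$-50\ell\le b\le\ell/2,\qquad\|v\|^2\le200\ell,\qquad B\succeq0,\qquad\operatorname{tr}B\le\ell/2.$$

Let $\psi(u)=\min\{e^u,M\}$, which is $M$-Lipschitz. For independent standard Gaussian vectors $x,x_1,\dots,x_n$, set

$$\Delta=\sup_{q\in\mathcal Q}\Big|\frac1n\sum_i\psi(q(x_i))-\mathbb E\,\psi(q(x))\Big|.$$

Let $\varepsilon_i$ be independent random signs. Symmetrization and the contraction principle [15], applied to $\psi-1$, give

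$$\begin{aligned}\mathbb E\Delta&\le4M\,\mathbb E\sup_{q\in\mathcal Q}\Big|\frac1n\sum_i\varepsilon_iq(x_i)\Big|\\&\le4M\left(\frac{50\ell}{\sqrt n}+\sqrt{\frac{200\ell d}n}+\frac\ell2\,\mathbb E\Big\|\frac1n\sum_i\varepsilon_ix_ix_i^T\Big\|\right).\end{aligned}$$

The last expectation is at most $C\sqrt{d/n}$. To see this, apply the bound $\mathbb E\|\sum_{i\le k}x_ix_i^T-k\,\mathrm{Id}\|\le C(\sqrt{kd}+d)$ from [21] separately to the indices of each sign, and use $\mathbb E|\sum_i\varepsilon_i|\le\sqrt n$.

Since $\sqrt{d/n}=e^{(1-\Lambda)/2}$, it follows that $\mathbb E\Delta\le Ce^{-\Lambda/4}$. For large $\Lambda_0$, we therefore have $\Pr(\Delta\le0.01)\ge0.9$ and $M/n\le0.01$.

The chi-square bound $\Pr(\chi^2_d\le d/2)\le e^{-d/16}$ from [14] shows that some pair has $\|x_i-x_j\|^2\le d$ with probability at most $\frac12n^2e^{-d/16}\le\frac12$. We may thus fix instances with

$$\Delta\le0.01,\qquad\|x_i-x_j\|^2>d\quad(i\ne j). \tag{15}$$

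**3.** *The hidden instance cannot be identified.* Let $\bar x=x_I+\sigma Z$, with $I$ uniform and $Z$ standard Gaussian. Reveal to the algorithm the linear functionals of $\bar x$ that determine its comparisons. After orthonormalizing and padding, it observes $\omega=U\bar x\in\mathbb R^N$. Here $U$ has orthonormal rows, each determined by the preceding entries of $\omega$.

Given $I=i$, the density of $\omega$ is $\varphi_{\sigma^2}(\omega-Ux_i)$, where $\varphi_s$ denotes the centered Gaussian density on $\mathbb R^N$ with covariance $s\,\mathrm{Id}$. Let $\Pr_0$ be the law of $\omega$ with density $\varphi_{1+\sigma^2}$, and define

$$R_\omega(x)=\frac{\varphi_{\sigma^2}(\omega-Ux)}{\varphi_{1+\sigma^2}(\omega)}.$$

Then $\log R_\omega(x)=b+\langle v,x\rangle-\langle x,Bx\rangle$, where

$$b=\frac N2\log\Big(1+\frac1{\sigma^2}\Big)-\frac{\|\omega\|^2}{2\sigma^2(1+\sigma^2)},\qquad v=\frac{U^T\omega}{\sigma^2},\qquad B=\frac{U^TU}{2\sigma^2}.$$

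Under $\Pr_0$ we have $\|\omega\|^2\le100N(1+\sigma^2)$ with probability at least $0.99$. Fix such an $\omega$, so that $\log R_\omega\in\mathcal Q$. For standard Gaussian $x$,

$$\mathbb ER_\omega(x)=1,\qquad\mathbb ER_\omega(x)^2\le e^{2b+2\|v\|^2}\le e^{401\ell}.$$

Since $R-\min\{R,M\}\le R^2/M$, this gives $\mathbb E\min\{R_\omega(x),M\}\ge0.99$. By (15), every index $j$ satisfies

$$\frac1n\sum_{i\ne j}R_\omega(x_i)\ge0.99-\Delta-\frac Mn\ge0.97.$$

Consequently, for any guess $j(\omega)$ of the hidden index,

$$\Pr\big(j(\omega)\ne I\big)=\mathbb E_0\Big[\frac1n\sum_{i\ne j(\omega)}R_\omega(x_i)\Big]\ge0.99\cdot0.97>0.96.$$

**4.** *A matching output would identify it.* If $y$ is matching, then $\|y-\bar x\|\le\|x_I-\bar x\|$. Equivalently,

$$\|y-x_I\|^2\le2\sigma\langle Z,y-x_I\rangle.$$

Apply (13) conditionally on $I$. Outside an event of probability $1/20$, a matching $y$ satisfies $\|y-x_I\|^2\le160\sigma^2N<d/4$. By (15), $x_I$ is then the instance nearest to $y$. Step 3 bounds the success probability by $0.05+0.04<2/3$, a contradiction. ∎

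Together with Theorem 2, this proves (3).

## 7 Applications

### 7.1 Arbitrary Motion Generators

Suppose that drafts are drawn from a Borel probability measure $\pi$ on $X$, about which nothing is assumed. Say that $y$ is *top-$\epsilon$* if $\pi\{x:f(x)<f(y)\}\le\epsilon$. A tournament among random drafts finds such a point with order $1/\epsilon$ comparisons.

**Corollary 1.** *Let $f\in\mathcal F_\kappa$ and $0<\epsilon\le1/2$. Given independent draws from $\pi$, one can find a top-$\epsilon$ alternative with probability at least $2/3$ using $O(\sqrt{\kappa/\epsilon})$ comparisons. If $\pi$ is supported in an affine subspace of dimension $d$, then*

$$O\Big(\sqrt{\kappa d\log(1/\epsilon)}+\kappa\log(1/\epsilon)\Big)$$

*comparisons also suffice. For metric costs, no bound of smaller order than $\epsilon^{-1/2}$ holds for all $\pi$.*

*Proof.* Choose $\lambda$ with $\pi\{f<\lambda\}\le\epsilon\le\pi\{f\le\lambda\}$, and draw $n=\lceil3/\epsilon\rceil$ instances. With probability at least $1-e^{-3}$, one of them has cost at most $\lambda$, and then every matching alternative is top-$\epsilon$. Apply Theorem 2, or a plain tournament if $\kappa>n$.

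For the last claim, let $\pi$ be uniform on $e_1,\dots,e_n$, where $n$ is the largest integer below $1/\epsilon$. A top-$\epsilon$ alternative must then be matching, and Theorem 3 applies. ∎

### 7.2 Infinite Families of Motions

If a small excess cost is acceptable, the observer can be used alone. Its cost is then logarithmic in $n$ in every dimension.

**Corollary 2.** *Let $f\in\mathcal F_\kappa$, $n\ge2$ and $0<\delta<1$. With $O(\kappa\delta^{-1}\log n)$ comparisons one can find an alternative $y$ such that, with probability at least $2/3$,*

$$f(y)-\min_Xf\le\frac{f(x^*)-\min_Xf}{1-\delta}.$$

*Proof.* Run the observer with $\theta^2=\delta/\kappa$ and $L=4+\log n$, and return its best center. The set $S'$ is empty. By Theorem 1 and Lemma 2, with probability at least $2/3$ some center $z$ either is matching or has $a(z)\le\theta$. The first case is immediate. In the second, use (5) and the consequence $\|\nabla f(z)\|^2\le2\beta(f(z)-\min_Xf)$ of (1) to obtain

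$$f(z)-f(x^*)\le\frac{\theta^2\|g\|^2}{2\alpha}\le\delta\big(f(z)-\min_Xf\big).$$

Rearranging gives the claim. ∎

Now suppose that the cost is metric and that the ideal motion lies in a known compact set $K\subset X$. Let $\mathcal N(K,\epsilon)$ be the least number of closed balls of radius $\epsilon$ that cover $K$. Apply Corollary 2 to their centers with $\delta=3/4$. This locates $\bar x$ to within $2\epsilon$, with probability at least $2/3$, using $O(\log\mathcal N(K,\epsilon))$ comparisons.

Conversely, $K$ contains at least $\mathcal N(K,4\epsilon)$ points at mutual distances greater than $4\epsilon$. The counting argument of (12) shows that $\log_3\big(\tfrac23\mathcal N(K,4\epsilon)\big)$ comparisons are necessary for the same task. Up to constant factors in the count and in the scale, the number of comparisons needed to locate an ideal motion is therefore the metric entropy of the family, whatever its shape or dimension.

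## 8 Concluding Remarks

We asked how many comparisons it takes to synthesize an alternative at least as good as each of $n$ given instances. For metric costs, the worst-case randomized complexity was determined up to constant factors for all $n$ and $d$. It is of order $\sqrt n$ when the dimension is unrestricted. For costs with condition number at most $\kappa\le n/\log^2n$, it is of order $\sqrt{\kappa n}$. For larger $\kappa$, the two sides of (2) differ by at most a factor of order $\log n$, and we have not closed this gap.

The guarantees assume a consistent judge who answers comparisons of our choosing. When $\kappa>1$, the two motions in a probe may be very close, and a human judge may be unable to tell them apart. The output must also be executable even if it lies outside the convex hull of the instances. This holds for unconstrained linear systems, but can fail under actuator limits. Theorem 4 shows that, in the worst case, confining the output to that hull removes all but a logarithmic factor of the saving.
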